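# Lower and Upper Bounds for Solving Local Linear Systems from Random Walk Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung and Simpson proposed solving a Laplacian system with a boundary condition on a set $S$ of $s$ vertices by sampling Dirichlet heat kernel pagerank. A sample is the endpoint of a random walk that is aborted if it leaves $S$. We ask how many samples are needed when the degrees are known and the edges inside $S$ are seen only through samples. For simple graphs and a small fixed relative error in the energy norm, the answer is $s+s^2/T$ up to logarithmic factors, where $T\ge1$ bounds the mean length of a walk. Our algorithm recovers a spectral approximation of the whole restricted Laplacian. For weighted graphs with Dirichlet eigenvalues at least $1/\kappa$, where $\kappa\ge4$, and error $s^{-1/2}\le\gamma\le1/200$, the answer is $\gamma^{-2}s(1+\kappa/T)$ up to logarithmic factors. In the Euclidean norm, a small fixed relative error requires $\Omega(s^2)$ samples however long the walks are. The weaker guarantee stated by Chung and Simpson still requires $\Omega(s)$ samples, whereas their algorithm draws polylogarithmically many.

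**Keywords:** local algorithms, graph Laplacian, heat kernel pagerank, boundary conditions, sample complexity, spectral approximation

## 1 Introduction

Many diffusion processes on a network can be observed only in snapshots. A tracer is released at one point and located again after a waiting time. A message is forwarded at random among agents, and only its last holder reports it. In each case the route is lost, and the natural cost is the number of observations.

The same kind of data drives the local solver of Chung and Simpson [3]. They write the solution of a Laplacian system on a subset $S$ as a time integral of the Dirichlet heat kernel. To estimate the integral, they run random walks, discard those that leave $S$, and record where the others end. Their algorithm uses very few walks, each of length up to about $s^3$, where $s=|S|$.

When the graph is given explicitly, Laplacian systems can be solved in the energy norm in nearly linear time [14]. Under local access, single coordinates can be estimated at a cost polynomial in the condition number $\kappa$ [1, 8]. Nearly linearly many single random walk steps give an *additive* spectral approximation [6]. A solver needs a multiplicative one, and resistance sampling [13] obtains this from about $s\kappa$ single steps. Lee [9] showed that quadratically many neighbor queries can be necessary. Walks observed at doubling time lags have been used to estimate one eigenvalue, the spectral gap [5].

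This paper asks what long walks can achieve when only their endpoints are kept. We prove lower bounds for every algorithm that works from such data, and we give an algorithm that nearly meets them in the energy norm. To our knowledge, it was not known that nearly linearly many endpoints determine an ill-conditioned Laplacian up to multiplicative error.

### 1.1 A Summary of the Main Results

Let $T\ge1$ bound the mean length of a walk, and let $\gamma$ be the relative error in the energy norm. Theorems 1 and 3 give the following bounds on the number of samples. They hold for large $s$, for $s^{-1/2}\le\gamma\le1/200$ and for $\kappa\ge4$. The notation $\tilde O$ hides powers of $\log(s\kappa/\gamma)$, with $\kappa=s^3$ for simple graphs.

| Graphs | Lower bound | Upper bound |
|---|---|---|
| simple | $\Omega(\gamma^{-2}s+s^2/T)$ | $\tilde O(\gamma^{-2}(s+s^2/T))$ |
| weighted, $\lambda_1\ge1/\kappa$ | $\Omega(\gamma^{-2}s(1+\kappa/T))$ | $\tilde O(\gamma^{-2}s(1+\kappa/T))$ |

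The second row is tight up to logarithms, and so is the first when $\gamma$ is fixed or $T\ge s$. In particular, at fixed error, $\tilde O(s)$ walks of mean length at most $s$ suffice on every simple graph. Neither their number nor their length can be reduced by a polynomial factor while the other is kept. These lower bounds hold even if whole trajectories are observed.

The Euclidean norm behaves differently. In the notation of Section 2, the error bound stated in [3] for the algorithm GreensSolver is a constant times
$$\gamma(\|b_1\|+\|x_S\|)+\epsilon\|b_2\|_1. \tag{1}$$
For small $\gamma$ and $\epsilon$, Theorem 2 shows that this accuracy requires $\Omega(\min\{s/\epsilon,s^2\})$ endpoints of walks of any length, on graphs with $n=O(s^2)$ vertices. GreensSolver uses $O(\gamma^{-2}\epsilon^{-3}\log(s/\gamma)\log n)$ endpoints. Its stated guarantee therefore cannot hold, and no other choice of starting vertices, times or weights can restore it with that many samples.

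Our hard instances adapt the edge-switching and random-lift constructions of [9]. The new point in Theorem 2 is a bound that is uniform in the length of the walk. Our algorithm uses multilevel Monte Carlo [4] over doubling times, which also underlie the solver of [12]. It borrows iterative refinement of a preconditioner from [7, 10] and robust averaging from [2, 11]. Its new ingredient is a multilevel formula that damps jumps of large effective resistance and recovers their energy from shorter walks.

### 1.2 Organization

Section 2 defines the problem and the sampling model. Section 3 proves the lower bounds. Section 4 develops the multilevel formula, and Section 5 turns it into an algorithm. Section 6 compares the two norms on an example.

## 2 Basic Definitions and Facts

Graphs are simple unless they are called weighted, in which case edges have arbitrary positive weights and degrees are weighted degrees. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order.

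### 2.1 Local Laplacian linear systems

Let $S$ be a set of $s$ vertices that induces a connected subgraph. Let $b$ be a vector that vanishes on $S$ and is nonzero at some neighbor of $S$. Let $D$ be the diagonal matrix of the degrees $d_v$, $v\in S$, and let $A_S$ be the adjacency matrix restricted to $S$. Put
$$L=D-A_S,\qquad \mathcal L_S=D^{-1/2}LD^{-1/2},\qquad P=D^{-1}A_S .$$
Define $b_2(v)=\sum_{u\notin S}A(v,u)\,b(u)/\sqrt{d_u}$ and $b_1=D^{-1/2}b_2$. The *local solution* is $x_S=\mathcal L_S^{-1}b_1$ [3, Theorem 1]. Equivalently, $h=D^{-1/2}x_S$ solves $Lh=b_2$.

A vector $\hat x=D^{1/2}\hat h$ has *energy error* $\gamma$ if
$$(\hat h-h)^\top L(\hat h-h)\le\gamma^2\,h^\top Lh .$$

Let $\lambda_1$ be the least eigenvalue of $\mathcal L_S$. If $\lambda_1\ge1/\kappa$, then $D/\kappa\preceq L\preceq2D$. In a simple graph, Cauchy–Schwarz along a shortest path gives
$$f(v)^2\le \operatorname{dist}(v,V\setminus S)\, f^\top Lf\qquad(f\in\mathbb R^S). \tag{2}$$
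Splitting each degree into its inner and outer parts yields $f^\top Df\le(s^2(s-1)+1)f^\top Lf$. So for simple graphs we may take $\kappa=s^3$.

### 2.2 Heat kernel samples

Let $H_t=e^{-t(I-P)}$. Its row at $v$ is the Dirichlet heat kernel pagerank vector of $v$. A *sample at $(v,t)$* runs a random walk from $v$ for a Poisson number of steps with mean $t$. It returns the endpoint if the walk stayed in $S$, and the symbol $\dagger$ otherwise. Thus it returns $u\in S$ with probability $H_t(v,u)$. We write $H_t(v,\dagger)$ for the remaining probability.

**Definition 1.** A *sampling solver with horizon $T$* is a randomized algorithm that is given $S$, $b$, all degrees, and all edges with an end outside $S$. It learns about the edges inside $S$ only from samples at adaptively chosen pairs $(v,t)$ with $t\le T$. It must reach the required accuracy with probability at least $2/3$ on every instance. Its cost is the largest number of samples it draws. We allow $T=\infty$.

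In the lower bounds, the solver may replace the Poisson law by any law with mean at most $T$. This covers the truncated walks of [3].

## 3 Lower Bounds for Sampling Solvers

**Theorem 1.** *Let $s$ be sufficiently large, $1\le T\le\infty$ and $s^{-1/2}\le\gamma\le1/200$. Consider sampling solvers with horizon $T$ and energy error $\gamma$ on sets of at most $s$ vertices.*

1. *A solver for all simple graphs needs $\Omega(\gamma^{-2}s+s^2/T)$ samples.*
2. *For $\kappa\ge4$, a solver for all weighted graphs with $\lambda_1\ge1/\kappa$ needs $\Omega(\gamma^{-2}s(1+\kappa/T))$ samples.*

*Both bounds hold even if each sample reveals its whole trajectory.*

**Theorem 2.** *Let $s$ be sufficiently large, $0<\gamma\le1/100$ and $0\le\epsilon\le1/30$. Suppose a sampling solver, with any horizon, makes $\|\hat x-x_S\|$ at most (1) on all simple graphs with $|S|\le s$. Then it needs $\Omega(\min\{s/\epsilon,s^2\})$ samples, where $s/0=\infty$. The hard instances have $O(s^2)$ vertices.*

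We use two constructions. The first hides the place where a large cluster is attached. The second hides a small bias at every vertex.

### 3.1 Three cliques

Let $r=\lfloor s/3\rfloor$, and fix an integer $0\le c\le r$. In the graph $G_0$, the set $S$ consists of three disjoint cliques $K^+,K^-,K^0$ of size $r$. Two fixed vertices $p^+\in K^+$ and $p^-\in K^-$ are adjacent. Each vertex of $K^\pm$ has $c$ pendant neighbors outside $S$, and $p^\pm$ has one more. We set $b=\pm1$ on the pendant neighbors of $K^\pm$.

Choose uniformly a sign $\sigma$, distinct $a,a'\in K^\sigma\setminus\{p^\sigma\}$, and distinct $z,z'\in K^0$. Call this choice $\omega$. Form $G_\omega$ by deleting the edges $aa',zz'$ and adding $az,a'z'$. Then $S$ is connected in $G_\omega$, and the input of the solver does not depend on $\omega$.

Put
$$g=c+1+\frac{(r-1)c}{c+1},\qquad \alpha_0=\frac g{g+2},\qquad \alpha=\frac{\alpha_0+c}{c+1},$$
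so that $1/3\le\alpha_0\le\alpha\le1$. Substitution in $Lh=b_2$ shows that
$$h(p^\pm)=\pm\alpha_0,\qquad h=\pm\alpha\ \text{ on }K^\pm\setminus\{p^\pm\},\qquad h=\sigma\alpha\ \text{ on }K^0 . \tag{3}$$

Let $\pi^\omega_{v,k}$ be the law on $S\cup\{\dagger\}$ of the outcome of $k$ steps from $v$ in $G_\omega$. For independent $\omega,\omega'$, put
$$\Delta(v,k)=\mathbb E\, d_{TV}\big(\pi^\omega_{v,k},\pi^{\omega'}_{v,k}\big).$$

**Lemma 1.** *For every $v\in S$ and $k\ge0$:*

*(a) $\Delta(v,k)=O(k/r^2)$, and the same bound holds for the laws of whole trajectories.*

*(b) If $c\ge1$, then $\Delta(v,k)=O(1/(cr))$.*

*Proof.* Couple the walks in $G_\omega$ and $G_0$ so that they agree until the latter crosses a deleted edge. Each fixed edge is deleted with probability $O(r^{-2})$. So the walks separate with probability $O(r^{-2})$ times the expected number of steps taken in $G_0$. The triangle inequality gives (a).

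Now let $c\ge1$ and $K=K^+\cup K^-$. From a vertex of $K$, each step leaves $S$ with probability at least $c/(2r+1)$. A walk in $G_0$ started in $K$ therefore takes $O(r/c)$ steps on average. This proves (b) for $v\in K$. Since that walk never reaches $K^0$, it also gives
$$\mathbb E\,\pi^\omega_{u,k}(K^0)=O(1/(cr))\qquad(u\in K). \tag{4}$$

By symmetry, $\Delta(v,k)$ is the same for all $v\in K^0$. Writing $P_\omega$ for the matrix $P$ of $G_\omega$, this common value is at most
$$\frac1r\,\mathbb E\sum_{v\in K^0}\sum_{u\in S}\big|P_\omega^k(v,u)-P_{\omega'}^k(v,u)\big| .$$
All degrees in $S$ lie in $[r-1,2r+1]$, and $d_vP_\omega^k(v,u)=d_uP_\omega^k(u,v)$. By (4), the terms with $u\in K$ contribute $O(1/(cr))$. Since $c\le r$, it remains to show that
$$\sum_{v,u\in K^0}\big|P_\omega^k(v,u)-P_{\omega'}^k(v,u)\big|=O(1/r). \tag{5}$$

This is immediate for $k\le1$, so let $k\ge2$. Two rows of $P_\omega$ indexed by $K^0$ differ by $O(1/r)$ in the $\ell_1$ norm, and every entry of $P_\omega^{k-1}$ is at most $1/(r-1)$. So, in the $K^0\times K^0$ block of $P_\omega^k$, entries in the same column differ by $O(r^{-2})$. The block is symmetric, hence any two of its entries differ by $O(r^{-2})$.

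There is an isomorphism from $G_\omega$ to $G_{\omega'}$ that preserves $S$ and $K^0$ and moves at most four vertices of $K^0$. The two blocks are therefore rearrangements of each other, and they differ in only $O(r)$ positions. This proves (5). ∎

**Lemma 2.** *An algorithm with horizon $T$ that guesses $\sigma$ with probability at least $2/3$ needs $\Omega(r^2/T)$ samples, even if it sees trajectories. If $c\ge1$ and it sees only the outcomes in $S\cup\{\dagger\}$, it needs $\Omega(cr)$ samples.*

*Proof.* First run the algorithm against an oracle that draws a fresh $\omega'$ for each sample. This run is independent of $\omega$, so its guess is correct with probability at most $1/2$.

Couple it, sample by sample, with the run on $G_\omega$. The requests in the first run are independent of $\omega$. By Lemma 1 and the convexity of total variation, the runs first differ at any given sample with probability $O(T/r^2)$, or $O(1/(cr))$ in the second case. These probabilities must sum to at least $1/6$. ∎

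*Proof of Theorem 2.* Take $c=\min\{r,\lfloor1/(30\epsilon)\rfloor\}\ge1$. By (3), $\|x_S\|\le3r$. Also $\|b_1\|\le2\|x_S\|$ and $\|b_2\|_1=2(cr+1)\le4cr$. So (1) is at most $9\gamma r+4\epsilon cr<r/4$.

On $K^0$, the vector $x_S$ is constant, has sign $\sigma$, and has norm $\alpha\sqrt{r(r-1)}>r/4$. For any acceptable output, the sign of $\sum_{v\in K^0}\hat x(v)$ is therefore $\sigma$. Lemma 2 gives the bound $\Omega(cr)$. ∎

### 3.2 A biased lift

**Lemma 3.** *Under the hypotheses of Theorem 1, a solver needs $\Omega(\gamma^{-2}s)$ samples in case 1 and $\Omega(\gamma^{-2}s(1+\kappa/T))$ samples in case 2, even if it sees trajectories.*

*Proof.* Let $r=\lfloor s/8\rfloor$ and $\mu=100\max\{\gamma,r^{-1/2}\}$. Then $\mu\le1/2$ and $\mu=O(\gamma)$. Choose $\sigma\in\{\pm1\}^r$ uniformly. Given $\sigma$, let $\Xi$ be an $r\times r$ matrix of independent signs with $\mathbb E\,\xi_{ij}=\mu\sigma_i$.

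The set $S$ has vertices $u_i^\pm$ and $z_j^\pm$ for $i,j\le r$. Its edges are $u_i^+z_j^{\xi_{ij}}$ and $u_i^-z_j^{-\xi_{ij}}$. Each vertex also has $3r$ pendant neighbors outside $S$. We set $b=\pm1$ on the pendant neighbors of $z_j^\pm$, and $b=0$ elsewhere. The input of the solver does not depend on $\Xi$. The set $S$ is connected unless $\Xi$ has rank one, which has probability at most $4^r(3/4)^{r^2}=o(1)$.

*A solution reveals most of $\sigma$.* The function $h$ changes sign when all superscripts are reversed. Put $f_i=h(u_i^+)$, $g_j=h(z_j^+)$ and $m=\Xi\mathbf 1/r$. Then $4rf=\Xi g$ and $4rg=3r\mathbf1+\Xi^\top f$, so
$$\Big(I-\frac{\Xi\Xi^\top}{16r^2}\Big)f=\frac3{16}m .$$
Since $\|\Xi\|\le r$, we get $\|\frac{16}3f-m\|\le\|m\|/15$. Also $\mathbb E\|m-\mu\sigma\|^2\le1$. So with probability at least $0.99$ we have $\|m-\mu\sigma\|\le10\le\mu\sqrt r/10$.

The spectrum of $L/(4r)$ lies in $[3/4,5/4]$, and $|h|\le1$ by the maximum principle. Energy error $\gamma$ thus implies $\|\hat h-h\|\le3\gamma\sqrt r$. With $\hat f_i=\hat h(u_i^+)$, these estimates give
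$$\big\|\tfrac{16}3\hat f-\mu\sigma\big\|\le0.34\,\mu\sqrt r .$$
Hence the signs of $\hat f$ differ from $\sigma$ in at most $r/8$ places.

*Samples reveal little.* A walk can be simulated by looking up one entry of $\Xi$ for each step inside $S$. Each step stays in $S$ with probability $1/4$, so a sample costs at most $q=1/3$ lookups on average. Simulate a solver that draws $N$ samples, and stop if it exceeds $100qN$ lookups. With probability at least $0.6$, we still find $\sigma$ to within Hamming distance $r/8$.

A Hamming ball of that radius has at most $2^{0.55r}$ points. By Fano's inequality, the lookups carry $\Omega(r)$ information about $\sigma$. Given $\sigma$ and the past, a new entry has relative entropy at most $\mu^2$ with respect to a fair sign. The chain rule gives $100qN\mu^2=\Omega(r)$, that is,
$$N=\Omega\big(\gamma^{-2}s/q\big). \tag{6}$$

*Weighted graphs.* Join each $v\in S$ to a new vertex $v^*$ by an edge of weight $w=\kappa r/2$, and add $v^*$ to $S$. For every vector $\phi$,
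$$\phi^\top D\phi\le\sum_v\Big[(4r+3w)\phi(v)^2+2w\big(\phi(v)-\phi(v^*)\big)^2\Big]\le\kappa\,\phi^\top L\phi ,$$
where the sum is over the original vertices. So $\lambda_1\ge1/\kappa$.

The solution extends by $h(v^*)=h(v)$ with the same energy, and restricting $\hat h$ to the original vertices does not increase its error. A step now needs a lookup with probability at most $2/\kappa$. Thus (6) holds with $q=\min\{1/3,\,2T/\kappa\}$. ∎

*Proof of Theorem 1.* By Lemma 3, only the term $s^2/T$ remains. Use the three cliques with $c=0$. Then $\alpha=1/3$ and $h^\top Lh=b_2^\top h=2/3$. Every vertex of $K^0$ is within distance $4$ of $V\setminus S$. By (2), energy error $\gamma$ gives $|\hat h-h|\le2\gamma<1/3$ on $K^0$. The output determines $\sigma$, and Lemma 2 applies. ∎

## 4 A Multilevel Formula for the Laplacian

Throughout this section we fix a known matrix $Q\succeq L$. Our aim is to estimate
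$$W=Q^{-1/2}LQ^{-1/2}\preceq I$$
in the spectral norm. Let $e_v$ be the coordinate vectors, let $e_\dagger=0$, and put $y_v=Q^{-1/2}e_v$. Order $S$ by nondecreasing degree, place $\dagger$ last, and write $u\succ v$ if $u$ comes after $v$.

We define a damping function $\chi$ and numbers $\Lambda_v$ as follows.

- For simple graphs, $\chi(\rho)=\min\{1,\rho^{-2}\}$ and $\Lambda_v=\min\{d_v,8s\}$.
- For weighted graphs with $\lambda_1\ge1/\kappa$, $\chi\equiv1$ and $\Lambda_v=4\kappa$.

In both cases put $\Phi(a)=\chi(\|a\|)\,aa^\top$.

**Lemma 4.** *(a) If $uv$ is an edge inside $S$, or if $u=\dagger$ and $v$ has a neighbor outside $S$, then $\chi(\|y_u-y_v\|)=1$.*

*(b) If $u\succ v$, then $d_v\|\Phi(y_u-y_v)\|\le\Lambda_v$.*

*(c) For all vectors $a,a'$, we have $\big|\chi(\|a\|)-\chi(\|a-a'\|)\big|\cdot\|a\|\le2\|a'\|$.*

*Proof.* In the weighted case (a) and (c) are trivial. Part (b) follows from $Q\succeq D/\kappa$, which gives $\|y_u\|^2\le\kappa/d_u$ for all $u\in S$.

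Now let the graph be simple. In (a), $Q\succeq L\succeq(e_u-e_v)(e_u-e_v)^\top$, so $\|y_u-y_v\|\le1$.

Since $\|\Phi\|\le1$, part (b) is clear when $d_v\le8s$. Otherwise each $u\in S$ with $d_u\ge d_v$ has at least $d_u/2$ edges leaving $S$. Then $Q\succeq(d_u/2)e_ue_u^\top$, so $\|y_u\|^2\le2/d_v$. Hence $d_v\|y_u-y_v\|^2\le8$ for all $u\succ v$.

For (c), note that $\rho^2\chi(\rho)$ is nondecreasing. So for $0\le\rho_1<\rho_2$,
$$0\le\chi(\rho_1)-\chi(\rho_2)\le1-(\rho_1/\rho_2)^2\le2(\rho_2-\rho_1)/\rho_2 .$$
Apply this to $\|a\|$ and $\|a-a'\|$. ∎

For $v\in S$ and $u\in S\cup\{\dagger\}$, let $w_t(v,u)=w_t(u,v)=d_vH_t(v,u)$. This is well defined by reversibility. Put
$$W_t=\frac1t\sum_{\{u,v\}}w_t(u,v)\,\Phi(y_u-y_v),$$
where the sum is over unordered pairs in $S\cup\{\dagger\}$.

Let $X,X'$ be independent samples at $(v,t)$, and put $a=y_X-y_v$ and $a'=y_{X'}-y_v$. Define
$$Z_{v,t}=\frac{d_v}{4t}\big[\Phi(a)+\Phi(a')-\Phi(a-a')\big],\qquad C_{v,t}=\frac{d_v}t\,\mathbb E\,aa^\top .$$

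**Lemma 5.** *For every $t>0$,*
$$e^{-t}W\preceq W_t\preceq W,\qquad \sum_{v\in S}C_{v,t}\preceq2I,\qquad W_t-W_{2t}=\sum_{v\in S}\mathbb E\,Z_{v,t}.$$

*Proof.* Comparing entries, and then using $1-e^{-t\lambda}\le t\lambda$, we have
$$\sum_{\{u,v\}}w_t(u,v)(e_u-e_v)(e_u-e_v)^\top=D(I-H_t)\preceq tL .$$
Since $\chi\le1$, this gives $W_t\preceq W$. It also gives the second claim, in which each pair is counted at most twice.

Walks of exactly one step show that $w_t(v,u)$ is at least $te^{-t}$ times the total weight of the edges from $v$ to $u$, where $\dagger$ stands for $V\setminus S$. With Lemma 4(a), this gives $W_t\succeq e^{-t}W$.

For the last claim let $B=\sum_{u\in S}w_t(u,\dagger)\Phi(y_u)$. By definition,
$$\sum_vd_v\,\mathbb E\,\Phi(a)=2tW_t-B .$$
For $u\in S$, the semigroup property shows that $\sum_{v\in S}w_t(u,v)w_t(v,u')/d_v$ equals $w_{2t}(u,u')$ if $u'\in S$. It equals $w_{2t}(u,\dagger)-w_t(u,\dagger)$ if $u'=\dagger$. Since $a-a'=y_X-y_{X'}$, we get
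$$\sum_vd_v\,\mathbb E\,\Phi(a-a')=4tW_{2t}-2B .$$
Subtract this from twice the previous identity and divide by $4t$. ∎

Thus $W$ is close to $W_T$ plus a sum of corrections at the times $T/2,T/4,\dots$. The damping makes $W_T$ easy to estimate. The next lemma shows that the corrections are easy to estimate too, because $Z_{v,t}$ is controlled by a product of two independent displacements.

Fix $(v,t)$ and drop the subscripts. Put $\ell=(d_v/t)\|a\|^2$ and $\ell'=(d_v/t)\|a'\|^2$. For $\tau>0$, let
$$Z^{(\tau)}=Z\cdot\mathbf 1[\ell\le\tau\text{ and }\ell'\le\tau].$$

**Lemma 6.** *Let $0<\zeta\le1$, and suppose that*
$$\mathbb E\min\{\ell/\tau,1\}\le\zeta^2. \tag{7}$$
*Then $\mathbb E\,(Z^{(\tau)})^2\preceq3\tau\zeta^2C$ and $-3\zeta C\preceq\mathbb E\,(Z-Z^{(\tau)})\preceq3\zeta C$.*

*Proof.* Let $z=\sqrt{d_v/t}\,a$ and $z'=\sqrt{d_v/t}\,a'$, so that $\ell=\|z\|^2$ and $C=\mathbb E\,zz^\top$. Expanding $\Phi(a-a')$ gives
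$$4Z=\alpha\,zz^\top+\alpha'z'z'^\top+\beta\,(zz'^\top+z'z^\top),$$
where $\beta=\chi(\|a-a'\|)$, $\alpha=\chi(\|a\|)-\beta$ and $\alpha'=\chi(\|a'\|)-\beta$. All three coefficients lie in $[-1,1]$. By Lemma 4(c), $|\alpha|\|z\|\le2\|z'\|$ and $|\alpha'|\|z'\|\le2\|z\|$.

Fix a vector $f$, and put $F=|z^\top f|$ and $F'=|z'^\top f|$. Then $\|4Zf\|\le3(\|z'\|F+\|z\|F')$, so
$$\|Zf\|^2\le\tfrac98\big(\ell'F^2+\ell F'^2\big).$$
By (7), $\mathbb E\,\ell\,\mathbf1[\ell\le\tau]\le\tau\zeta^2$. Independence now gives $\mathbb E\|Z^{(\tau)}f\|^2\le\frac94\tau\zeta^2f^\top Cf$, which proves the first claim.

By symmetry, $|f^\top\mathbb E(Z-Z^{(\tau)})f|\le2\,\mathbb E\big(|f^\top Zf|\,\mathbf1[\ell>\tau]\big)$. When $\ell>\tau$, we have $|\alpha|\le2\sqrt{\min\{\ell'/\tau,1\}}$. Therefore
$$4|f^\top Zf|\,\mathbf1[\ell>\tau]\le2\sqrt{\min\{\ell'/\tau,1\}}\,F^2+\mathbf1[\ell>\tau]\,(F'^2+2FF').$$
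By (7), $\Pr(\ell>\tau)\le\zeta^2$. Independence and Cauchy–Schwarz bound the expectation of the right side by $(2\zeta+\zeta^2+2\zeta)f^\top Cf$. The second claim follows. ∎

## 5 The EndpointSolver Algorithm

**Theorem 3.** *Let $T\ge1$ and $0<\gamma\le1/2$. Suppose either that the graph is simple and $\kappa=s^3$, or that it is weighted and a bound $\lambda_1\ge1/\kappa$ is given. From the degrees and from samples with $t\le T$, the algorithm EndpointSolver computes a matrix $\hat L$ such that, with probability at least $9/10$,*
$$(1-\gamma/2)L\preceq\hat L\preceq(1+\gamma/2)L. \tag{8}$$
*When (8) holds, $\hat x=D^{1/2}\hat L^{-1}b_2$ has energy error $\gamma$ for every boundary condition. The number of samples is*
$$O\Big(\Big(s+\frac1T\sum_{v\in S}\Lambda_v\Big)\big(\gamma^{-2}+\log\kappa\big)\log^4(s\kappa/\gamma)\Big).$$
*Here $\sum_v\Lambda_v\le8s^2$ for simple graphs, and $\sum_v\Lambda_v=4s\kappa$ for weighted graphs.*

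We first estimate $L$ relative to a given $Q$, and then improve $Q$ repeatedly. The main tool is Minsker's matrix form of Catoni's estimator. Let $\psi(x)=\operatorname{sign}(x)\ln(1+|x|+x^2/2)$, applied to symmetric matrices through their eigenvalues.

**Lemma 7 ([11, Theorem 3.1]).** *Let $Y_1,\dots,Y_m$ be independent random symmetric $s\times s$ matrices with $\sum_i\mathbb E\,Y_i^2\preceq\nu I$. For $x>0$ and $\theta=x/\nu$,*
$$\Pr\Big(\Big\|\frac1\theta\sum_i\psi(\theta Y_i)-\sum_i\mathbb E\,Y_i\Big\|\ge x\Big)\le2s\,e^{-x^2/(2\nu)} .$$

**Algorithm 1: Estimate$(Q,\eta,\delta)$**

1. Set $J=\lceil\log_2(4T/\eta)\rceil$, $M=J+\ln(4s/\delta)$, $\zeta=\eta/(24M)$ and $p=\lceil4M/\zeta^2\rceil$. Start with an empty list of matrices.
2. For each $v\in S$, draw $n_v=\lceil\Lambda_v/(T\zeta^2)\rceil$ samples at $(v,T)$. For each outcome $X$, append $\frac{d_v}{n_vT}\Phi(y_X-y_v)\,\mathbf1[X\succ v]$.
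3. For each $v\in S$ and each $t\in\{T/2,T/4,\dots,T/2^J\}$:
   - Draw $p$ pilot samples at $(v,t)$, compute their values $\ell_1,\dots,\ell_p$, and set $\tau=1+\lfloor\ell_1+\dots+\ell_p\rfloor$.
   - Draw $\tau$ fresh pairs of samples at $(v,t)$. For each pair, append $Z^{(\tau)}_{v,t}/\tau$.
4. Let $\theta=\eta/(28J\zeta^2)$ and $\tilde W=\theta^{-1}\sum_Y\psi(\theta Y)$, summed over the list. Return $\tilde L=Q^{1/2}\tilde WQ^{1/2}$.

**Lemma 8.** *Let $Q\succeq L$, $1\le T<\infty$ and $0<\eta,\delta<1$. With probability at least $1-\delta$, the output satisfies $-\eta Q\preceq\tilde L-L\preceq\eta Q$. The expected number of samples is $O\big(\eta^{-2}M^4(s+\sum_v\Lambda_v/T)\big)$.*

*Proof.* *The pilot samples.* Fix $(v,t)$. The left side of (7) decreases to zero as $\tau$ grows. Let $\tau^*$ be the largest positive integer for which (7) fails, if there is one. If the chosen $\tau$ violates (7), then $\sum_i\ell_i<\tau^*$, and so $\sum_i\min\{\ell_i/\tau^*,1\}<1$.

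Since $e^{-x}\le1-x/2$ on $[0,1]$, Markov's inequality bounds the probability of this event by $e(1-\zeta^2/2)^p\le e^{1-2M}$. So (7) holds for all $sJ$ pairs $(v,t)$, except with probability at most $sJe^{1-2M}\le se^{-M}\le\delta/4$. Condition on pilot samples for which it holds. The matrices in the list are then independent.

*The mean.* Step 2 counts each unordered pair from its earlier end, so its matrices have total expectation $W_T$. By Lemmas 5 and 6, the matrices at time $t$ in step 3 have total expectation within $6\zeta$ of $W_t-W_{2t}$. These differences telescope, and $\|W-W_{T/2^J}\|\le T/2^J\le\eta/4$. Hence
$$\Big\|\sum_Y\mathbb E\,Y-W\Big\|\le6J\zeta+\eta/4\le\eta/2 .$$

*The deviation.* By Lemma 4(b), each matrix from step 2 satisfies $0\preceq Y\preceq\zeta^2I$. These matrices contribute at most $\zeta^2W_T\preceq\zeta^2I$ to $\sum_Y\mathbb E\,Y^2$. By Lemmas 5 and 6, each time $t$ in step 3 contributes at most $3\zeta^2\sum_vC_{v,t}\preceq6\zeta^2I$.

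Apply Lemma 7 with $\nu=7J\zeta^2$ and $x=\eta/4$. Since $x^2/(2\nu)\ge M$, we get $\|\tilde W-W\|\le\eta$, except with probability at most $2se^{-M}\le\delta/2$.

*The cost.* Taking traces in Lemma 5 gives $\sum_v\mathbb E\,\ell\le2s$ for each $t$. So each time in step 3 uses $O(sp)$ samples on average, for a total of $O(sM^4/\eta^2)$. Step 2 uses at most $s+\zeta^{-2}\sum_v\Lambda_v/T$ samples. ∎

**Algorithm 2: EndpointSolver**

1. Replace $T$ by $\min\{T,\max_v\Lambda_v\}$. Set $k=\lceil\log_2(2\kappa)\rceil$, $\delta=1/(20(k+1))$ and $Q_0=2D$.
2. For $i=0,\dots,k-1$, set $Q_{i+1}=\text{Estimate}(Q_i,1/4,\delta)+Q_i/4$. Abort if $Q_{i+1}$ is not positive definite.
3. Return $\hat L=\text{Estimate}(Q_k,\gamma/6,\delta)$.

The algorithm also aborts if its sample count would exceed $20$ times the sum of the bounds that Lemma 8 gives for its $k+1$ calls.

*Proof of Theorem 3.* We have $Q_0\succeq L$. If $Q_i\succeq L$ and the next call succeeds, then
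$$L\preceq Q_{i+1}\preceq L+Q_i/2 .$$
By induction, $Q_k\preceq2L+2^{1-k}D\preceq3L$. Success of the last call then gives (8).

Some call is the first to fail with probability at most $(k+1)\delta=1/20$. By Markov's inequality, the calls that begin with $Q_i\succeq L$ exceed the budget with probability at most $1/20$. Step 1 ensures that $M=O(\log(s\kappa/\gamma))$, and it increases $\sum_v\Lambda_v/T$ by at most $s$. This gives the sample count.

Finally, (8) implies $\|L^{1/2}\hat L^{-1}L^{1/2}-I\|\le\gamma$. Applying this matrix to $L^{1/2}h$ gives the bound on the energy error. ∎

## 6 An Example Separating the Two Norms

Return to the three cliques with $c=r$ and $s=3r$. The clique $K^0$ carries a constant fraction of $\|x_S\|$. However, replacing $h$ by zero on $K^0$ creates an error of energy only $2\alpha^2$, while $h^\top Lh=\Theta(s^2)$. A solver in the energy norm may therefore ignore the sign $\sigma$, and by Theorem 3 it needs only $\tilde O(s)$ samples at fixed error. A Euclidean solver must find $\sigma$, and needs $\Omega(s^2)$.

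The latter bound is tight up to a logarithm among simple graphs whose degrees in $S$ lie in $[s/4,s]$, as they do here. Take $t=1/10$ and distinct $u,v\in S$. If they are adjacent, then $H_t(v,u)\ge te^{-t}/s>0.09/s$. If not, then $H_t(v,u)\le(t^2/2)(4/s)=0.02/s$. By Chernoff bounds, $O(s\log s)$ samples per vertex identify all edges with high probability.

The example also shows the cost of discarding walks that leave $S$. A walk from $K^0$ exits at a vertex whose boundary value has mean $\sigma\alpha$. If exit vertices were recorded, a constant number of long walks would find $\sigma$.

**General remarks.** Our bounds count samples. EndpointSolver also performs dense linear algebra on $s\times s$ matrices, and we do not claim sublinear running time. Apart from logarithmic factors, two gaps remain. For simple graphs with $T<s$, we have not determined the joint dependence on $T$ and $\gamma$. For the guarantee (1) on general graphs, we have no upper bound matching Theorem 2.

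## References

1. A. Andoni, R. Krauthgamer and Y. Pogrow, *On solving linear systems in sublinear time*, ITCS 2019. arXiv:1809.02995.
2. O. Catoni, *Challenging the empirical mean and empirical variance: a deviation study*, Ann. Inst. Henri Poincaré Probab. Stat. 48 (2012).
3. F. Chung and O. Simpson, *Solving local linear systems with boundary conditions using heat kernel pagerank*, 2015. arXiv:1503.03157.
4. M. B. Giles, *Multilevel Monte Carlo path simulation*, Operations Research 56 (2008).
5. D. Hsu, A. Kontorovich, D. A. Levin, Y. Peres, C. Szepesvári and G. Wolfer, *Mixing time estimation in reversible Markov chains from a single sample path*, Ann. Appl. Probab. 29 (2019).
6. Y. Jin, I. Karmarkar, C. Musco, A. Sidford and A. V. Singh, *Faster spectral density estimation and sparsification in the nuclear norm*, 2024. arXiv:2406.07521.
7. M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford, *Single pass spectral sparsification in dynamic streams*, FOCS 2014.
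8. T. C. Kwok, Z. Wei and M. Yang, *On solving asymmetric diagonally dominant linear systems in sublinear time*, 2025. arXiv:2509.13891.
9. Y. T. Lee, *Probabilistic spectral sparsification in sublinear time*, 2014. arXiv:1401.0085.
10. M. Li, G. L. Miller and R. Peng, *Iterative row sampling*, FOCS 2013.
11. S. Minsker, *Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries*, Ann. Statist. 46 (2018).
12. R. Peng and D. A. Spielman, *An efficient parallel solver for SDD linear systems*, STOC 2014.
13. D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput. 40 (2011).
14. D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl. 35 (2014).
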